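# How Much Can Pre-Training With Random Labels Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maennel et al. showed that training on Gaussian inputs with random labels aligns the covariance of the first-layer weights with that of the data. A single *transfer function* $f(\sigma)$ then links the two spectra. They observed that $f$ rises and then falls, and that weights sampled according to $f$ speed up later training. They asked for its optimal shape and for an analytic description. We answer both questions for bias-free ReLU networks with one hidden layer and square loss. The inputs are Gaussian, and either have a power-law spectrum in a dimension between order $\log N$ and $N$, or are well conditioned in dimension of order $\log N$. The downstream task is to fit $N$ random labels by gradient flow on the head.

We prove a lower bound on the entire learning curve. It holds for every first layer of a given norm, whatever its width and however it was pre-trained. The bound is attained asymptotically by a wide layer of aligned Gaussian weights with

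$$f(\sigma)\propto\frac1{\sigma\sinh\theta(\sigma)},\qquad 2\theta\tanh\theta=\beta(\sigma^{-2}+\kappa),$$

where $\beta,\kappa$ are determined by $N$ and the spectrum. This function has exactly one peak. We also prove that random labels teach this shape. If the dimension is $N^{o(1)}$, the network is wide and there are many random classes, then every near-minimizer of the loss with suitably scaled weight decay has it.

## 1 Introduction

Neural networks can fit labels that carry no information [1], and doing so can prepare them for other tasks [2]. Maennel et al. [3] found that this *positive transfer* survives when the pre-trained weights are rescaled to their initial norm. They traced much of it to second-order statistics. For Gaussian inputs, a symmetry argument shows that the weight covariance is aligned with the data covariance, and in their experiments fresh Gaussian weights with the learned covariance reproduce the gain.

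Symmetry does not determine the eigenvalues of the weight covariance. It also gives no information on how large the gain can be. A different pre-training method might do much better by producing weights that are non-Gaussian, dependent or misaligned. We show that, for one hidden ReLU layer, none does.

We work throughout with Gaussian inputs satisfying Assumption 1 below, no biases and square loss. Downstream, the labels are random and only the head is trained. Our contributions are the following.

- We find an explicit time scale $T$ such that no first layer of unit norm brings the expected training error at time $t$ below $e^{-2t/T}-o(1)$. A layer whose covariance is far from an explicit aligned family is slower by a constant factor (Proposition 2).
- We show that $N\log^4N$ independent Gaussian neurons with an explicit transfer function attain the bound (Proposition 3). Thus the sampling recipe of [3], with the right $f$, cannot be improved even by a constant factor. Both results extend to training both layers of a very wide network at the usual initialization scale (Proposition 4).
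- We show that near-optimal pre-training with weight decay on many random classes produces this shape in a single run, provided the width is large and the dimension is $N^{o(1)}$ (Proposition 5).

### 1.1 Motivating example

Let the data covariance have eigenvalues $\sigma_i^2=1/i$ for $i\le d$, and let $N=d^2$. From an isotropic first layer of unit norm, the head needs time at least $2d/(1+\log d)$ to reduce the expected error to $e^{-2}$ (see (2) below). From the best first layer it needs time $(C+o(1))(\log N)^{5/2}$.

The positive transfer left after rescaling is therefore at least $d/\mathrm{polylog}\,d$, and our results determine the constant $C$. The optimal weights are largest along principal components whose index has order $\log N$. They whiten the much stronger components and almost ignore the much weaker ones.

### 1.2 Related work

The closest work on the transfer function is by Chowers and Weiss [4]. They derive it for *linear* convolutional networks under gradient descent, and find empirically that their formula fits nonlinear networks. Band-pass filters of this kind also arise from redundancy reduction in vision [5]. Guth et al. [6] model trained networks by layers with random weights of learned covariance, and Yu and Guth [7] study transfer between memorization tasks experimentally. We know of no earlier sharp bound on this transfer over all first layers.

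When $N$ is polynomial in the dimension of isotropic data, a kernel matrix splits into a low-rank part and a multiple of the identity [8]. Wortsman and Loureiro [9] and Paquette et al. [10] study the spectra of *given* kernels and random feature maps on power-law data. Here the features are optimized. The optimum has effective dimension of order $\log N$, so the relevant polynomial degrees grow with $N$.

Our lower bound rests on the Kolmogorov width of the set of ReLU neurons. Its order is known in fixed dimension [11], and Wu and Long [12] determine it up to constant factors for uniform data on the sphere. We obtain its exact leading term for anisotropic data in growing dimension (Corollary 1).

Several tools are borrowed. Typical subspaces come from quantum source and channel coding [13, 14], and compression of a whole family of sources from [15]. Maximizing a bosonic entropy under an energy constraint is standard for Gaussian channels [16]. The Gaussian kernel was diagonalized in [17]. The duality argument for weight decay follows the theory of convex neural networks [18], and Nakhleh et al. [19] observed that networks with many outputs approximately solve a kernel problem.

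## 2 The optimal transfer function

### 2.1 Preliminaries

The rows of $X\in\mathbb R^{N\times d}$ are independent samples from $\mathcal N(0,\Sigma_x)$. We use principal coordinates, so $\Sigma_x=\mathrm{diag}(\sigma_i^2)$. We put $n=\log N$ and let $N\to\infty$. "With high probability" means with probability tending to one.

**Assumption 1.** There are constants $\alpha\ge0$ and $L\ge1$ such that $L^{-1}i^{-\alpha}\le\sigma_i^2\le Li^{-\alpha}$ and $n/L\le d\le N$. If $\alpha=0$, we also require $d\le Ln$.

Let $\varphi$ be the ReLU and let $W\in\mathbb R^{d\times m}$ have columns $w_j$. With head $a\in\mathbb R^m$, the outputs on the sample are $\varphi(XW)a$. The labels $y\in\{\pm1\}^N$ are uniform and independent of $(X,W)$. We run gradient flow on $\frac12|\varphi(XW)a-y|^2$ in the variable $a$, starting from $a=0$. Averaged over the labels, the mean squared training error at time $t$ is

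$$\mathcal L_W(t)=\frac1N\operatorname{tr}e^{-2tK_W},\qquad K_W=\varphi(XW)\varphi(XW)^T. \tag{1}$$

Following the protocol of [3], we compare first layers at equal learning rate and equal norm, $\|W\|_F=1$. If $W$ is independent of $X$ and isotropic, meaning $\mathbb E\,WW^T=I/d$, then Jensen's inequality gives

$$\mathbb E\,\mathcal L_W(t)\ge\exp(-t\operatorname{tr}\Sigma_x/d). \tag{2}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The distance $\mathrm{dist}_1$ is measured in the trace norm.

### 2.2 Mapping of eigenvalues

Define $S:[0,\infty)\to[0,\infty)$ by $S(0)=0$ and

$$c=\frac1{4\sinh^2\theta},\qquad S(c)=\theta\coth\theta-\log(2\sinh\theta)\qquad(\theta>0). \tag{3}$$

This is the entropy of the spectrum of the unit Gaussian kernel under $\mathcal N(0,c)$.

**Definition 1.** For $\kappa>0$, let $\theta(\sigma)$ solve $2\theta\tanh\theta=\beta(\sigma^{-2}+\kappa)$, and put $c_i=1/(4\sinh^2\theta(\sigma_i))$. Here $\beta>0$ is the unique value for which $\sum_iS(c_i)=\log N$. Set

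$$P_\kappa=\sum_ic_i,\qquad Q_\kappa=\sum_i\frac{c_i}{\sigma_i^2},\qquad f_\kappa(\sigma)=\frac1{2\sqrt{Q_\kappa}\,\sigma\sinh\theta(\sigma)}.$$

The matrix $\Sigma_\kappa=\mathrm{diag}(f_\kappa(\sigma_i)^2)$ is aligned with $\Sigma_x$ and has trace one. The **memorization time** is

$$T=\tfrac32(2\pi)^{3/2}\min_{\kappa>0}Q_\kappa\sqrt{P_\kappa}. \tag{4}$$

Claim 2 in Appendix A shows that the minimum is attained at a value $\kappa_*$ satisfying $2\kappa P_\kappa=Q_\kappa$. We write $f_*$ and $\Sigma_*$ for the corresponding objects. We do not assume that the minimizer is unique, and the next definition allows for ties.

**Definition 2.** For $0<\varepsilon\le1/2$, let $\mathcal M_\varepsilon$ be the convex hull of those $\Sigma_\kappa$ for which $Q_\kappa\sqrt{P_\kappa}$ is within a factor $1+\varepsilon$ of its minimum and $|2\kappa P_\kappa/Q_\kappa-1|\le\varepsilon$. A sequence of random matrices $M$ has the **optimal shape** if, for every fixed $\varepsilon$, we have $\mathrm{dist}_1(M,\mathcal M_\varepsilon)<\varepsilon$ with high probability.

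Every member of $\mathcal M_\varepsilon$ is aligned with $\Sigma_x$.

**Proposition 1.**

1. *The slope of $\log f_\kappa$ against $\log\sigma$ decreases strictly from $+\infty$ to $-1$. Hence $f_\kappa$ has exactly one peak.*
2. *There is a number $R$, depending only on the condition number of $\Sigma_x$, such that $f_*$ decreases over the whole spectrum if $\log N\ge Rd$, and increases over it if $\log N\le d/R$.*
3. *Let $\sigma_i^2=i^{-\alpha}$ with $\alpha>0$ and $\log N\ll d\le N$. Then $T\sim C_\alpha(\log N)^{\alpha+3/2}$, and the peak of $f_*$ is at an index of order $\log N$. Moreover, $M$ has the optimal shape if and only if $\|M-\Sigma_*\|_1\to0$ in probability.*

The proof is in Appendix A. Part 2 is consistent with the three synthetic experiments in [3, Appendix E.1]. As $\log N/d$ decreases across them, the curve changes from falling, to rising and then falling, to rising. Those experiments use deeper networks and a different loss, so the comparison is only qualitative.

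### 2.3 The limit of positive transfer

**Proposition 2 (lower bound).** *Let Assumption 1 hold. For every $\varepsilon\in(0,1/2]$ there is $\eta>0$ such that, for every $\zeta>0$, the following holds with high probability over $X$. Simultaneously for all widths $m$, all $W\in\mathbb R^{d\times m}$ with $\|W\|_F=1$, and all $s\ge0$:*

1. $\mathcal L_W(sT)\ge e^{-2s}-\zeta$;
2. *if $\mathrm{dist}_1(WW^T,\mathcal M_\varepsilon)\ge\varepsilon$, then $\mathcal L_W(sT)\ge e^{-2(1-\eta)s}-\zeta$.*

*Proof.* We construct a subspace of $\mathbb R^N$ of dimension $o(N)$ that is close to the output vector of every possible neuron. Random labels lie almost entirely outside it, so only the small remainder of each neuron helps to fit them. Appendices B and C give the details. ∎

The bound is uniform in $W$. It therefore covers any pre-training procedure, including one that has seen the downstream inputs but not their labels.

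**Proposition 3 (matching construction).** *Let Assumption 1 hold and let $m\ge N\log^4N$. Draw the columns of $W$ independently from $\mathcal N(0,\Sigma_*)$, and rescale so that $\|W\|_F=1$. Then*

$$\sup_{s\ge0}\big|\mathcal L_W(sT)-e^{-2s}\big|\to0\quad\text{in probability.}$$

*Proof.* The Hermite components of the kernel of degree above $P_{\kappa_*}$ have entropy above $\log N$. On the sample they act as a multiple of the identity. See Appendix D. ∎

The two factors in (4) correspond to the two mechanisms conjectured in [3]. The factor $Q_\kappa$ makes weak directions expensive under the norm constraint, which causes the rise. The factor $\sqrt{P_\kappa}$ penalizes the total pre-activation variance, which prevents strong directions from dominating and causes the fall.

**Corollary 1.** *Under Assumption 1, with $V$ ranging over the $N$-dimensional subspaces of $L^2(\mathcal N(0,\Sigma_x))$,*

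$$\inf_V\ \sup_{|w|=1}\ \mathrm{dist}^2\big(\varphi(\langle w,\cdot\rangle),V\big)=\frac{1+o(1)}T.$$

### 2.4 Training both layers

He initialization has $\|W\|_F^2\approx2m$. At this scale, a sufficiently wide network is in the lazy regime [20], uniformly over first layers.

**Proposition 4.** *Let Assumption 1 hold and fix $s_0$. Train both layers by gradient flow from first layer $\sqrt R\,W$ and head $0$, where $\|W\|_F=1$ and $R\ge N^2$. With high probability over $X$, the label-averaged error at time $sT/R$ is $\mathcal L_W(sT)+o(1)$, uniformly in $W$, $R$ and $s\le s_0$.*

The proof is in Appendix E.

## 3 Random labels teach the optimal shape

We now turn to pre-training. Assign each input an independent uniform class among $k$ classes. Encode class $j$ by the centered unit vector $\sqrt{k/(k-1)}\,(e_j-\mathbf 1/k)$, and collect the codes in $Y\in\mathbb R^{N\times k}$. Both layers are optimized, with objective

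$$J(W,A)=\|\varphi(XW)A-Y\|_F^2+\lambda\big(\|W\|_F^2+\|A\|_F^2\big).$$

**Proposition 5.** *Let Assumption 1 hold with $d=N^{o(1)}$. Let $k/d^2\to\infty$, $m\ge N\log^4N$, and $\lambda=\omega\sqrt{N/T}$ for a fixed $\omega\in(0,1)$. Then $\min J/N\to2\omega-\omega^2$ in probability. Any choice of $(W,A)$ with $J(W,A)\le\min J+o(N)$ has the following properties.*

1. *We have $\|\varphi(XW)A-(1-\omega)Y\|_F^2=o(N)$ in probability. In particular, the network classifies all but $o(N)$ training examples correctly.*
2. *The matrix $WW^T/\|W\|_F^2$ has the optimal shape.*

*Proof.* With many classes, no single neuron can adapt to the particular labels. The network must instead choose features that fit typical labels well, and Proposition 2 identifies their covariance. See Appendix F. ∎

For the power-law spectra of Proposition 1(3), the normalized weight covariance of a *single run* therefore converges to $\Sigma_*$ in trace norm. The alignment theorem of [3] concerns an average over runs and leaves the eigenvalues undetermined.

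## 4 Concluding remarks

In the setting studied here, the two questions of [3] have the same answer. The transfer function that makes later memorization fastest is also the one learned by near-optimal training on many random classes. Aligned second-order statistics are necessary for the best transfer, and with Gaussian sampling they are sufficient.

Proposition 5 concerns near-minimizers, and we do not show that SGD finds them. It identifies the covariance of the pre-trained weights, whereas Proposition 3 uses freshly sampled weights. The results measure training error at a common learning rate and say nothing about test error. Deeper networks, few classes and downstream feature learning remain open.

## Appendix A: The variational problem

Multiplying $\Sigma_x$ by a constant multiplies $K_W$ and $1/T$ by that constant and leaves $\Sigma_*$ and $\mathcal M_\varepsilon$ unchanged. It also leaves $J$ unchanged after a common rescaling of $W$ and $A$. **In all appendices we replace $\Sigma_x$ by $n^\alpha\Sigma_x$.** Then

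$$\Gamma:=\Sigma_x^{-1}=\mathrm{diag}(\gamma_i),\qquad\gamma_i\asymp(i/n)^\alpha.$$

Implied constants may depend on $\alpha$, $L$ and fixed tolerances. We take $N$ sufficiently large.

Differentiating (3) gives

$$S'(c)=2\theta\tanh\theta,\qquad -cS''(c)=\tanh^2\theta+\frac{\theta\tanh\theta}{\cosh^2\theta}\ge\frac1{1+4c}. \tag{5}$$

So $S$ is increasing and strictly concave. Let $g$ be the inverse function of $S'$. For a matrix $C\succeq0$ define

$$P(C)=\operatorname{tr}C,\quad Q(C)=\operatorname{tr}\Gamma C,\quad H(C)=\operatorname{tr}S(C),\quad\Phi(C)=Q(C)\sqrt{P(C)}.$$

Let $\Phi_*=\min\{\Phi(C):H(C)\ge n\}$, which exists because $\Phi$ is continuous and coercive. The numbers $c_i$ of Definition 1 are the entries of $C_\kappa=g(\beta(\Gamma+\kappa I))$.

**Claim 1.**

*(a) $\Phi_*\asymp n^{3/2}$. If $H(C)\ge n/2$ and $\Phi(C)\lesssim n^{3/2}$, then $P(C)\asymp Q(C)\asymp n$.*

*(b) If $\kappa\asymp1$, then $\beta\asymp1$, $c_i\lesssim e^{-\beta\gamma_i}$ for all $i$, and $c_i\asymp1$ for $i\le\lceil n/L\rceil$.*

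*Proof.* (a) A suitable constant multiple of the identity on the first $\lceil n/L\rceil$ coordinates shows $\Phi_*\lesssim n^{3/2}$. We show that $H(C)\ge n/2$ implies

$$(Q/n)(P/n)^u\gtrsim1\quad\text{for each fixed }u>0. \tag{6}$$

The cases $u=1/4,\,1/2,\,1$ then give the rest of (a).

By concavity, $H(C)\le\sum_iS(C_{ii})$. If $\alpha=0$, then $n/2\le dS(P/d)$ gives $Q\asymp P\gtrsim n$, and (6) follows.

Let $\alpha>0$. Since $S(c)\lesssim c^v$ for every $v\in(0,1)$, we have $S(c)\le xc+O(x^{-s})$ uniformly in $c,x>0$, for each fixed $s>0$. Apply this with $x=n\gamma_i/(8Q)+n/(8P)$ and $s=(1+u)/\alpha$. Summing over $i$ and comparing with an integral gives

$$n/2\le n/4+O\big(n\,(Q/P)^{1/\alpha}(P/n)^s\big),$$

which is (6).

(b) The sum $\sum_iS(g(\beta(\gamma_i+\kappa)))$ decreases in $\beta$. Its first $\lceil n/L\rceil$ terms exceed $n$ in total when $\beta$ is a small constant. For large fixed $s$ the sum is $O(\beta^{-s}n)$, because $S(g(x))\lesssim x^{-s}$. Hence $\beta\asymp1$. The bounds on $c_i$ follow, using $g(x)\le1/(4\sinh^2(x/2))$. ∎

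**Claim 2.** *Every minimizer $C$ equals $C_\kappa$ for $\kappa=Q(C)/(2P(C))$. Moreover, for every $\varepsilon\in(0,1/2]$ there is $\delta>0$ such that, if $H(C)\ge(1-\delta)n$ and $\Phi(C)\le(1+\delta)\Phi_*$, then*

$$\Phi(C)\ge(1-\varepsilon)\Phi_*\quad\text{and}\quad\mathrm{dist}_1\big(\Gamma^{1/2}C\Gamma^{1/2}/Q(C),\ \mathcal M_\varepsilon\big)\le\varepsilon.$$

*Proof.* Given $C$, put $\kappa=Q(C)/(2P(C))$ and $\ell=Q+\kappa P$. The inequality of arithmetic and geometric means gives

$$\ell(C')\ge3(\kappa/4)^{1/3}\Phi(C')^{2/3}\quad\text{for all }C'\succeq0,\text{ with equality at }C'=C. \tag{7}$$

Consider the Bregman divergence

$$\mathcal D=\operatorname{tr}\big[S(C_\kappa)+S'(C_\kappa)(C-C_\kappa)-S(C)\big]=n-H(C)+\beta\big(\ell(C)-\ell(C_\kappa)\big).$$

For $0<y\le M$ and $x\ge0$, (5) gives

$$S(y)+S'(y)(x-y)-S(x)\ge\int_y^x\frac{x-c}{c(1+4c)}\,dc\ge c_M(\sqrt x-\sqrt y)^2,$$

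with $c_M>0$. For the last step, bound the denominator by $\max(x,y)(1+8M)$ if $x\le2M$, and integrate only over $[M,3M/2]$ otherwise.

Apply this to each pair of eigenvalues of $C$ and $C_\kappa$, weighted by the squared inner product of their eigenvectors. With $M$ an upper bound on $\|C_\kappa\|$, we get

$$\mathcal D\ge c_M\|C^{1/2}-C_\kappa^{1/2}\|_F^2. \tag{8}$$

If $C$ is a minimizer, then (7) and $\Phi(C_\kappa)\ge\Phi_*$ give $\mathcal D\le0$. Hence $C=C_\kappa$.

For the second statement, it suffices to consider sequences with $H(C)\ge(1-o(1))n$ and $\Phi(C)\le(1+o(1))\Phi_*$. By Claim 1, $\kappa$, $\beta$ and $\|C_\kappa\|$ have order one. By (7), $\ell(C)\le\ell(C_\kappa)+o(n)$, so $\mathcal D\le o(n)$. Now (8) yields

$$\ell(C)=\ell(C_\kappa)+o(n),\qquad\|C^{1/2}-C_\kappa^{1/2}\|_F^2=o(n).$$

Therefore $P(C)=P_\kappa+o(n)$ and $Q(C)=Q_\kappa+o(n)$. It follows that $\Phi(C)\sim\Phi(C_\kappa)\sim\Phi_*$ and $2\kappa P_\kappa\sim Q_\kappa$. In particular $\Sigma_\kappa\in\mathcal M_\varepsilon$ eventually. Finally,

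$$\|\Gamma^{1/2}(C^{1/2}-C_\kappa^{1/2})\|_F^2=Q(C)-Q_\kappa-2\langle C^{1/2}-C_\kappa^{1/2},\Gamma C_\kappa^{1/2}\rangle=o(n),$$

because $\sum_i\gamma_i^2c_i\lesssim n$. The general inequality

$$\|UU^T-U'U'^T\|_1\le\|U-U'\|_F\big(\|U\|_F+\|U'\|_F\big) \tag{9}$$

gives $\|\Gamma^{1/2}C\Gamma^{1/2}/Q(C)-\Sigma_\kappa\|_1\to0$. ∎

In particular, $T=\Phi_*/c_0\asymp n^{3/2}$, where $c_0=\frac23(2\pi)^{-3/2}$.

**Proof of Proposition 1.** By (5), at $x=2\theta\tanh\theta$,

$$\chi(x):=-\frac{xg'(x)}{g(x)}=\frac2{\tanh\theta/\theta+\cosh^{-2}\theta}.$$

This function increases strictly from $1$ to $\infty$. Part 1 follows from

$$\frac{d\log f_\kappa}{d\log\sigma}=\frac{\chi(\beta(\sigma^{-2}+\kappa))}{1+\kappa\sigma^2}-1. \tag{10}$$

For part 2, note that $2\kappa_*$ is a weighted mean of the $\gamma_i$. Over the range of the spectrum, $\kappa_*\sigma^2$ is therefore bounded above and below in terms of the condition number. So are the ratios between the arguments of $\chi$ in (10). The constraint $H(C_{\kappa_*})=n$ forces all these arguments to $0$ as $n/d\to\infty$, and to $\infty$ as $n/d\to0$. This determines the sign of (10).

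For part 3, take $\kappa$ satisfying the conditions of Definition 2 with $\varepsilon=o(1)$. By Claim 1, $\kappa\asymp\beta\asymp1$. By convergence of Riemann sums, any limit point $(\beta_0,b)$ of $(\beta,\beta\kappa)$ satisfies

$$\int_0^\infty S(g(\beta_0x^\alpha+b))\,dx=1,\qquad\int_0^\infty g(\beta_0x^\alpha+b)(\beta_0x^\alpha-2b)\,dx=0.$$

The second equation says that the probability density on $v>0$ proportional to $g(b(1+v))v^{1/\alpha-1}$ has mean $2$. The derivative of this mean in $\log b$ is $-\mathrm{Cov}(v,\chi(b(1+v)))<0$. So $b$ is unique, and the first equation then determines $\beta_0$.

By dominated convergence, the trace-norm diameter of $\mathcal M_\varepsilon$ tends to zero as $N\to\infty$ and then $\varepsilon\to0$. Since $\Sigma_*\in\mathcal M_\varepsilon$, this proves the last assertion. The peak converges to a positive finite value of $\gamma$, that is, to an index of order $n$. Undoing the rescaling gives $T\sim C_\alpha n^{\alpha+3/2}$, with

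$$C_\alpha=\frac{2b}{c_0\beta_0}\Big(\int_0^\infty g(\beta_0x^\alpha+b)\,dx\Big)^{3/2}.\qquad∎$$

## Appendix B: Compressing all neurons at once

### B.1 Hermite expansions and coherent states

Let $h_p$ be the orthonormal Hermite polynomials, and let $b_p$ be the squared Hermite coefficients of $\varphi$. For $p\ge2$, we have $b_p=((p-3)!!)^2/(2\pi\,p!)$ when $p$ is even and $b_p=0$ when $p$ is odd. Stirling's formula gives

$$\sum_{p>x}b_p\sim c_0x^{-3/2}\qquad(x\to\infty). \tag{11}$$

We work in $L^2$ of a standard Gaussian vector $z$. The *coherent states* $\psi_\xi(z)=\exp(\langle\xi,z\rangle-|\xi|^2)$ satisfy $\langle\psi_\xi,\psi_{\xi'}\rangle=e^{-|\xi-\xi'|^2/2}$. If $\mathrm{pr}_p$ is the projection onto Hermite degree $p$, then

$$\mathrm{pr}_p\psi_\xi=\sqrt{\pi_p(|\xi|^2)}\;h_p(\langle\xi/|\xi|,z\rangle),\qquad\pi_p(x)=e^{-x}x^p/p!. \tag{12}$$

In one dimension, fix $c$ and $\theta$ as in (3), and put $q=e^{-2\theta}$, so that $c=q/(1-q)^2$. Mehler's formula states that

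$$\sum_jq^jh_j(u)h_j(v)=(1-q^2)^{-1/2}\exp\frac{2quv-q^2(u^2+v^2)}{2(1-q^2)}.$$

It shows that the sequences

$$E_j(\xi)=(1-q^2)^{1/4}q^{j/2}e^{-(1-q)\xi^2/2}\,h_j\big(\xi\sqrt{(1-q^2)/q}\big),\qquad j\ge0,$$

have the same inner products in $\ell^2$ as the $\psi_\xi$. The functions $E_j$ are orthogonal under $\mathcal N(0,c)$, with squared norms $(1-q)q^j$. Since the $\psi_\xi$ span a dense subspace, there is an orthonormal basis $(e_j)$ with $\langle\psi_\xi,e_j\rangle=E_j(\xi)$. A second use of Mehler's formula gives, for $1\le y<1/q$,

$$\sum_jy^j\langle\psi_\xi,e_j\rangle^2=\sqrt{\frac{1-q^2}{1-q^2y^2}}\ \exp\frac{\xi^2(1-q)(y-1)}{1+qy}. \tag{13}$$

For a matrix $C\succ0$, take tensor products along its eigenvectors. The operator $\rho_C=\mathbb E_{\xi\sim\mathcal N(0,C)}\,\psi_\xi\otimes\psi_\xi$ has eigenvectors $e_{\mathbf j}$ and eigenvalues $e^{-I(\mathbf j)}$, where

$$I(\mathbf j)=\sum_i\big(2\theta_ij_i-\log(1-q_i)\big).$$

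These eigenvalues form a product of geometric distributions. Under it, $I$ has mean $H(C)$ and variance $\sum_i\theta_i^2/\sinh^2\theta_i$.

**Claim 3.** *Fix $\nu,\delta>0$. Let $\mathcal C$ be a compact convex set of matrices, each satisfying $C\succeq n^{-\nu}I$ and $H(C)\le(1-3\delta)n$. There is a subspace $V$ of dimension at most $N^{1-\delta}$ such that $\mathrm{dist}^2(\psi_\xi,V)\le e^{-\delta\sqrt n}$ whenever $\xi\xi^T\preceq C'$ for some $C'\in\mathcal C$.*

*Proof.* Let $C$ maximize $H$ on $\mathcal C$, and use its eigenbasis. First-order optimality gives $\operatorname{tr}S'(C)(C'-C)\le0$ for all $C'\in\mathcal C$. Since $S'(C)\succ0$,

$$\sum_iS'(c_i)(\xi_i^2-c_i)\le0. \tag{14}$$

Let $V$ be spanned by the $e_{\mathbf j}$ with $I(\mathbf j)\le(1-\delta)n$. The eigenvalues of $\rho_C$ sum to one, so $\dim V\le N^{1-\delta}$.

Put $s=n^{-1/2}$ and apply (13) with $y=e^{2\theta_is}$. Since $\theta_i=O(\log n)$, we have $s\theta_i\to0$ uniformly. The logarithm of the square root in (13) is at most

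$$\frac{2\theta_is}{e^{4\theta_i(1-s)}-1}=(1+o(1))\,s\,\frac{2\theta_iq_i^2}{1-q_i^2}.$$

The exponent in (13) is at most $(1+o(1))\,s\,S'(c_i)\xi_i^2$. Also $S(c)-cS'(c)=-\log(1-q)+2\theta q^2/(1-q^2)$. Together with (14), these give

$$\log\sum_{\mathbf j}e^{sI(\mathbf j)}\langle\psi_\xi,e_{\mathbf j}\rangle^2\le(1+o(1))\,s\sum_i\big[S(c_i)+S'(c_i)(\xi_i^2-c_i)\big]\le s(1-2\delta)n.$$

Markov's inequality completes the proof. ∎

### B.2 From coherent states to neurons

Let $r=\min(d,\lceil n^{1+2/\alpha}\rceil)$, with $r=d$ if $\alpha=0$. Then

$$r=n^{O(1)},\qquad\sigma_i^2\lesssim n^{-2}=o(1/T)\quad\text{for }i>r. \tag{15}$$

We identify $\mathbb R^r$ with the first $r$ coordinates and extend $r\times r$ matrices by zero. Write $\varphi_w(x)=\varphi(\langle w,x\rangle)$ and $x=\Sigma_x^{1/2}z$.

Fix $\varepsilon\in(0,1/2]$. For a symmetric $r\times r$ matrix $B$ with $\|B\|\le1$, let $h(B)=\sup_{M\in\mathcal M_\varepsilon}\operatorname{tr}BM$. Call a unit vector $w\in\mathbb R^r$ **$B$-deviant** if $w^TBw\ge h(B)+\varepsilon/4$.

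**Claim 4.** *There is $\eta_1>0$ such that, for every $\zeta\in(0,1)$, there is $\delta>0$ with the following property. For every $B$ there is a space $V_B$ of polynomials, of dimension at most $N^{1-\delta}$, such that for unit vectors $w\in\mathbb R^r$,*

$$T\cdot\mathrm{dist}^2(\varphi_w,V_B)\le\begin{cases}1+\zeta&\text{always},\\ 1-\eta_1&\text{if }w\text{ is }B\text{-deviant}.\end{cases}$$

*Proof.* Let $\delta_1$ and $\delta_2$ be given by Claim 2 for the tolerances $\varepsilon/8$ and $\zeta/4$. We treat two classes of unit vectors, each with its own threshold:

- the $B$-deviant vectors, with $\Theta=(1+\delta_1/2)\Phi_*$;
- all unit vectors, with $\Theta=(1-\zeta/2)\Phi_*$.

For a unit vector $w$, put $\gamma_w=1/(w^T\Sigma_xw)$ and $u_w=\sqrt{\gamma_w}\,\Sigma_x^{1/2}w$. Then $|u_w|=1$ and $\varphi_w=\gamma_w^{-1/2}\varphi(\langle u_w,z\rangle)$. For each class and each integer $p\ge1$, define

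$$\mathcal C_p=\mathrm{conv}\{p\,u_wu_w^T:\ w\text{ in the class},\ \gamma_wp^{3/2}\le\Theta\}+n^{-\nu}I_r.$$

Since $\gamma_w\gtrsim n^{-\alpha}$, this set is empty unless $p\le n^{O(1)}$.

Each generator $C=p\,u_wu_w^T$ has $P(C)=p$, $Q(C)=p\gamma_w\le\Theta/\sqrt p$, and $\Gamma^{1/2}C\Gamma^{1/2}=Q(C)\,ww^T$. For a large constant $\nu$, adding $n^{-\nu}I_r$ changes $P$ and $Q$ by factors $1+o(1)$. Every $C\in\mathcal C_p$ therefore has $\Phi(C)\le(1+o(1))\Theta$. For the deviant class it also has

$$\operatorname{tr}(B\,\Gamma^{1/2}C\Gamma^{1/2})/Q(C)\ge h(B)+\varepsilon/4-o(1).$$

For both classes, Claim 2 forces $H(C)\le(1-3\delta_3)n$ on $\mathcal C_p$, where $3\delta_3=\min(\delta_1,\delta_2)$.

Apply Claim 3 to each nonempty $\mathcal C_p$, and project the resulting subspace by $\mathrm{pr}_p$. By (12) with $\xi=\sqrt p\,u_w$, the function $h_p(\langle u_w,z\rangle)$ is within squared distance $e^{-\delta_3\sqrt n}/\pi_p(p)$ of the projected subspace whenever $\gamma_wp^{3/2}\le\Theta$. Since $\pi_p(p)\asymp p^{-1/2}$, this error is smaller than every power of $1/n$.

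Let $V_B$ be the sum of these projected subspaces and of all polynomials of degree at most $\sqrt n$ in $r$ variables. Its dimension is at most $n^{O(1)}N^{1-\delta_3}+(r+1)^{\sqrt n}\le N^{1-\delta_3/2}$. By (11),

$$\mathrm{dist}^2(\varphi_w,V_B)\le\frac1{\gamma_w}\sum_{p>\max(\sqrt n,\,(\Theta/\gamma_w)^{2/3})}b_p+o(1/T)\le(1+o(1))\frac{c_0}\Theta.$$

Substituting the two thresholds proves the claim, with $\eta_1$ depending only on $\delta_1$. ∎

## Appendix C: Proof of Proposition 2

**Claim 5.** *For every $\varepsilon\in(0,1/2]$ there is $\eta\in(0,1)$ such that, for every $\zeta>0$, there is $\delta\in(0,1)$ for which the following holds with high probability. There is a family $\mathcal P$ of $e^{O(r^2)}$ orthogonal projections on $\mathbb R^N$, determined by $X$ and each of rank at most $N^{1-\delta}$, such that:*

*(i) $|(I-\Pi)\varphi(Xw)|^2\le(1+\zeta)N|w|^2/T$ for all $\Pi\in\mathcal P$ and all $w\in\mathbb R^d$;*

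*(ii) if $\|W\|_F=1$ and $\mathrm{dist}_1(WW^T,\mathcal M_\varepsilon)\ge\varepsilon$, then $\|(I-\Pi)\varphi(XW)\|_F^2\le(1-\eta)N/T$ for some $\Pi\in\mathcal P$.*

*Proof.* We may assume that $\zeta$ is small, and it suffices to prove (i) with $3\zeta$ in place of $\zeta$. Let $B$ range over an $(\varepsilon/10)$-net of the operator-norm unit ball of symmetric $r\times r$ matrices. The net has size $e^{O(r^2)}$. Take $V_B$ and $\delta<1/2$ from Claim 4.

*Passing to the sample.* Let $\Lambda_B(x)$ be the sum of squares of an orthonormal basis of $V_B$. Call $x$ *bad* if $\Lambda_B(x)>N^{1-\delta/2}$, or if its first $r$ coordinates have squared norm above $\sqrt N$. By Markov's inequality, a sample is bad with probability at most $2N^{-\delta/2}$. By Chernoff's bound, with high probability there are at most $4N^{1-\delta/2}$ bad samples for every $B$ in the net.

Let $\Pi_B$ project onto the span of the sample values of $V_B$ and the coordinate vectors of the bad samples. Its rank is at most $5N^{1-\delta/2}$, which is of the required form after decreasing $\delta$.

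For a unit vector $w\in\mathbb R^r$, let $R_w$ be $\varphi_w$ minus its $L^2$ projection onto $V_B$. Then

$$|(I-\Pi_B)\varphi(Xw)|^2\le\sum_{l=1}^NR_w(x_l)^2\,\mathbf 1\{x_l\text{ is not bad}\}.$$

By Cauchy–Schwarz, the squared projection at $x$ is at most $\Lambda_B(x)\|\varphi_w\|_{L^2}^2$, so each summand is at most $N^{1-\delta/3}$. Its mean is bounded by Claim 4. By Bernstein's inequality, the sum exceeds its mean by $\zeta N/T$ with probability at most $\exp(-cN^{\delta/3}/T)$.

This allows a union bound over all $B$, and over $n^{-1-\alpha}$-nets of the unit sphere and of each deviant set. Together these have size $\exp(n^{O(1)})$.

Since $d\le N$, with high probability $\|X\Gamma^{1/2}\|\le3\sqrt N$. The ReLU is $1$-Lipschitz. Rounding a unit vector $w$ to a net point therefore changes $\varphi(Xw)$ by $o(\sqrt{N/T})$. By (15), so does deleting its coordinates beyond $r$. Let $w'$ denote the first $r$ coordinates of $w$. By homogeneity, for all $w\in\mathbb R^d$,

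$$\frac TN|(I-\Pi_B)\varphi(Xw)|^2\le|w'|^2\big(1-\eta_1\mathbf 1\{w'/|w'|\text{ is }B\text{-deviant}\}\big)+3\zeta|w|^2. \tag{16}$$

This proves (i).

*Detecting a wrong covariance.* Let $W$ be as in (ii), and let $W'$ consist of its first $r$ rows. Put $\mu=1-\|W'\|_F^2$, and let $\mu_B$ be the sum of $|w_j'|^2$ over the columns with $B$-deviant direction. Summing (16) over the columns gives

$$\frac TN\|(I-\Pi_B)\varphi(XW)\|_F^2\le1-\mu-\eta_1\mu_B+3\zeta.$$

If $\mu\ge\varepsilon^2/64$, we are done. Otherwise $\|WW^T-W'W'^T\|_1\le\varepsilon/4$ by (9). By Claim 1, the members of $\mathcal M_\varepsilon$ have trace $o(1)$ beyond coordinate $r$. Hence $W'W'^T$ is at distance at least $0.7\varepsilon$ from the convex set of their $r\times r$ corners.

The operator norm is dual to the trace norm. Separating and rounding to the net, we find $B$ with

$$h(B)+\varepsilon/2\le\operatorname{tr}(BW'W'^T)\le h(B)+\varepsilon/4+\mu+2\mu_B.$$

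Thus $\mu_B\ge\varepsilon/16$. This proves (ii) with $\eta=\frac12\min(\varepsilon^2/64,\ \eta_1\varepsilon/16)$. ∎

**Proof of Proposition 2.** For $\Pi\in\mathcal P$, let $N_0=N-\operatorname{rank}\Pi=(1-o(1))N$. Every unit vector $v$ satisfies $v^Te^{-2tK_W}v\ge e^{-2t\,v^TK_Wv}$. Sum this over an orthonormal basis of $\ker\Pi$ and apply Jensen's inequality:

$$\mathcal L_W(t)\ge\frac{N_0}N\exp\Big(-\frac{2t}{N_0}\|(I-\Pi)\varphi(XW)\|_F^2\Big).$$

Now insert Claim 5(i) or (ii). The resulting bounds are uniform in $s$, because $\sup_{s\ge0}(e^{-s}-e^{-(1+x)s})\le x$ for $x\ge0$. ∎

## Appendix D: Proofs of Proposition 3 and Corollary 1

**Claim 6.** *Let $W$ be as in Proposition 3 and fix $\zeta>0$. With high probability, all but $o(N)$ eigenvalues of $K_W$ are at least $(1-\zeta)/T$.*

*Proof.* We may take $\zeta$ small. Let $C=C_{\kappa_*}$, $P=P(C)$ and $Q=Q(C)$. Put $v_l=C^{1/2}\Gamma^{1/2}x_l\sim\mathcal N(0,C)$ and $\hat v_l=v_l/|v_l|$. Expanding in Hermite polynomials of the weights gives

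$$K_\infty:=\mathbb E_{w\sim\mathcal N(0,\Sigma_*)}\,\varphi(Xw)\varphi(Xw)^T=\frac1Q\,D\Big(\sum_pb_pG_p\Big)D.$$

Here $D=\mathrm{diag}(|v_l|)$, and $G_p=(\langle\hat v_l,\hat v_{l'}\rangle^p)_{l,l'}$ is the Gram matrix of the unit vectors $\Psi_l=h_p(\langle\hat v_l,\cdot\rangle)$.

*High degrees are spread out.* Let $(1+\zeta)P\le p\le P/\zeta$, and put $C'=(p/P)C$. The estimates below are uniform over this range of $p$. By Claim 1(b), $H(C')\ge(1+3\delta)n$ for some fixed $\delta>0$. The variance of $I$ for $C'$ is $O(\sum_i\sqrt{c_i})=O(n)$. By Chebyshev's inequality, the eigenvalues of $\rho_{C'}$ above $N^{-1-2\delta}$ have total mass $O(1/n)$.

Let $V$ be spanned by the eigenvectors of $\mathbb E\,\Psi_1\otimes\Psi_1$ with eigenvalue above $N^{-1-\delta}$. It lies in Hermite degree $p$ and has dimension at most $N^{1+\delta}$. For $\xi=\sqrt{p/P}\,v_1$, (12) gives

$$\mathbb E\big[\pi_p(|\xi|^2)\,\|\mathrm{pr}_V\Psi_1\|^2\big]=\operatorname{tr}(\mathrm{pr}_V\rho_{C'})\le O(1/n)+N^{-\delta}.$$

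The variable $|\xi|^2$ has mean $p\asymp n$ and variance $O(n)$. Also $\pi_p(x)\ge\pi_p(p)e^{-(x-p)^2/p}$ for $x\ge p/2$. So $\pi_p(|\xi|^2)\ge n^{-3/4}$ with high probability, and consequently $\mathbb E\|\mathrm{pr}_V\Psi_1\|^2=o(1)$.

*The Gram matrices.* Let $G_p'\preceq G_p$ be the Gram matrix of the vectors $\Psi_l-\mathrm{pr}_V\Psi_l$. Their second-moment operator has trace at most $1$ and norm at most $N^{-1-\delta}$. Each off-diagonal entry of $G_p'$ therefore has second moment at most $N^{-1-\delta}$. It follows that $\mathbb E\|G_p'-I\|_F^2=o(N)$.

By convexity, the same bound holds for the $b_p$-weighted average of the $G_p'$ over our range. By (11), these weights have total $(1-O(\zeta))c_0P^{-3/2}$, with an absolute implied constant. Since $\mathrm{Var}\,|v_l|^2=O(n)$, with high probability all but $o(N)$ diagonal entries of $D^2$ are at least $(1-\zeta)P$. By the min–max principle, all but $o(N)$ eigenvalues of $K_\infty$ are at least

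$$(1-O(\zeta))\,\frac{c_0}{Q\sqrt P}=\frac{1-O(\zeta)}T.$$

*Finite width.* For columns drawn from $\mathcal N(0,\Sigma_*/m)$,

$$\mathbb E\|K_W-K_\infty\|_F^2\le\frac{N^2}m\,\mathbb E_{w\sim\mathcal N(0,\Sigma_*)}\langle w,x_1\rangle^4\le\frac{9N^2P^2}{mQ^2}=o(N/T^2).$$

So only $o(N)$ eigenvalues of $K_W-K_\infty$ exceed $\zeta/T$ in absolute value. Finally $\|W\|_F\to1$ in probability, so the normalization has no asymptotic effect. ∎

**Proof of Proposition 3.** Claim 6 and (1) give $\mathcal L_W(sT)\le e^{-2s}+o(1)$ uniformly in $s$. Proposition 2 gives the reverse inequality. ∎

**Proof of Corollary 1.** The upper bound follows from Claim 4 and (15).

For the lower bound, fix $V$ and apply Claim 6 with $N'=\lceil N\log N\rceil$ samples. Let $T'$ be the corresponding memorization time. Claim 2 at sample size $N'$, applied to the minimizer for $N$, shows that $T'\sim T$. Let $\Pi$ project onto the sample values of $V$. Its rank is $o(N')$, so $\operatorname{tr}(I-\Pi)K_W\ge(1-o(1))N'/T'$ with high probability. The expectation of this trace is at most $N'\sup_{|w|=1}\mathrm{dist}^2(\varphi_w,V)$. ∎

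## Appendix E: Proof of Proposition 4

Let $W_t$ be the first layer at time $t$, and let $u=\varphi(XW_t)a-y$ be the residual. For almost every $t$,

$$\dot u=-(K_{W_t}+K_t')u,\qquad K_t'=\sum_ja_j^2D_jXX^TD_j.$$

Here $D_j$ is the diagonal matrix of ReLU derivatives of neuron $j$, with any values in $[0,1]$ at the kink. Both kernels are positive semidefinite, so $|u|\le\sqrt N$. Also $\frac d{dt}|a|^2=-2\langle u+y,u\rangle\le N/2$. Therefore

$$|a|^2\le Nt,\qquad\|K_t'\|\le Nt\|X\|^2,\qquad\|W_t-W_0\|_F\le Nt^{3/2}\|X\|.$$

With high probability $\|X\|^2\le Nn^{O(1)}$, and we consider $t\le s_0T/R=n^{O(1)}/R$. Thus

$$\|K_{W_t}+K_t'-K_{W_0}\|\le3\sqrt R\,\|X\|^2\|W_t-W_0\|_F+\|K_t'\|\le n^{O(1)}N^{5/2}/R.$$

Duhamel's formula gives $|u+e^{-tK_{W_0}}y|\le n^{O(1)}N^{5/2}R^{-2}\sqrt N=o(\sqrt N)$ for every $y$. Since $K_{W_0}=RK_W$, the proposition follows. ∎

## Appendix F: Proof of Proposition 5

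We use the following case of the inequality of Klein and Rio [21]. Let $U_l$ be independent centered random vectors with $|U_l|\le b$. Put $Z=|\sum_lU_l|$ and $\upsilon=\|\sum_l\mathbb E\,U_lU_l^T\|$. Then

$$\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\upsilon+4b\,\mathbb EZ+3bx}\Big). \tag{17}$$

The rows of $Y$ are independent centered unit vectors whose covariance has norm $1/(k-1)$.

**Upper bound on the minimum.** Take $W_0$ from Proposition 3, independently of $Y$, and let $W=\sqrt M\,W_0$ with $M=(1-\omega)\sqrt{NT}$. Minimizing over $A$ gives

$$J=\operatorname{tr}(Y^TGY)+\lambda M,\qquad G=\lambda(MK_{W_0}+\lambda I)^{-1}.$$

Over the labels, the first term has mean $\operatorname{tr}G$ and variance at most $2\|G\|_F^2\le2N$. Claim 6 gives $\operatorname{tr}G\le(\omega+o(1))N$, and $\lambda M=\omega(1-\omega)N$. Hence, with high probability,

$$\min J\le(2\omega-\omega^2+o(1))N. \tag{18}$$

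**Dual certificates.** Fix $\varepsilon$, and take $\eta$, $\delta$ and $\mathcal P$ from Claim 5 with $\zeta\le\eta/4$. We condition on $X$ in the event of that claim. We may also assume $\|X\|\le N^{1/2+o(1)}$ and $\max_l|x_l|=N^{o(1)}$.

For $\Pi\in\mathcal P$, let $\Delta$ be the diagonal indicator of the indices $l$ with $\Pi_{ll}\le N^{-\delta/2}$. It omits at most $N^{1-\delta/2}$ indices. Define

$$Y_\Pi=(I-\Pi)\Delta Y.$$

The variable $\|\Pi\Delta Y\|_F$ has mean at most $N^{(1-\delta)/2}$, and changing label $l$ changes it by at most $2\sqrt{\Pi_{ll}}$. By McDiarmid's inequality, it exceeds its mean by $N^{1/2-\delta/4}$ with probability at most $\exp(-N^{\delta/2}/2)$. So, with high probability,

$$\max_{\Pi\in\mathcal P}\|Y-Y_\Pi\|_F^2=o(N). \tag{19}$$

For a unit vector $w$, put $v=\Delta(I-\Pi)\varphi(Xw)$, so that $Y_\Pi^T\varphi(Xw)=Y^Tv$. Claim 5(i) gives $|v|\lesssim\sqrt{N/T}$. The definition of $\Delta$ gives

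$$\max_l|v_l|\le\max_l|x_l|+N^{-\delta/4}\|X\|\le N^{1/2-\delta/5}.$$

Moreover $\mathbb E|Y^Tv|\le|v|$. By (17),

$$\Pr\big(|Y^Tv|>|v|+\tfrac\zeta2\sqrt{N/T}\big)\le\exp\big(-c\min(k,N^{\delta/6})\big).$$

Take a union bound over $\mathcal P$ and a $(1/N)$-net of the unit sphere in $\mathbb R^d$. Since $r\le d$ and $n\lesssim d$, there are $e^{O(d^2)}$ events, and $d^2=o(\min(k,N^{\delta/6}))$ by assumption. Rounding to the net costs $O(\|Y\|\,\|X\|/N)=N^{o(1)}$. Hence, with high probability, for all $\Pi\in\mathcal P$ and all $w\in\mathbb R^d$,

$$|Y_\Pi^T\varphi(Xw)|\le|(I-\Pi)\varphi(Xw)|+\zeta\sqrt{N/T}\,|w|. \tag{20}$$

**Lower bound on the objective.** If $W=0$, then $J\ge N$, which by (18) is far from optimal. Otherwise let $F=\varphi(XW)A$, and for $\Pi\in\mathcal P$ put

$$\vartheta=\sqrt{T/N}\ \frac{\|(I-\Pi)\varphi(XW)\|_F}{\|W\|_F}+\zeta.$$

By (20) and Cauchy–Schwarz, $\langle Y_\Pi,F\rangle\le\vartheta\sqrt{N/T}\,\|W\|_F\|A\|_F$. For any $\omega'\in[0,1]$ with $\omega'\vartheta\le\omega$, this implies

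$$2\omega'\langle Y_\Pi,F\rangle\le\lambda\big(\|W\|_F^2+\|A\|_F^2\big).$$

Expanding the square $\|Y-F-\omega'Y_\Pi\|_F^2$ and using (19), we obtain

$$J(W,A)\ge(2\omega'-\omega'^2)N+\|Y-F-\omega'Y_\Pi\|_F^2-o(N), \tag{21}$$

uniformly in $(W,A)$.

By Claim 5(i), we may always take $\omega'=\omega/(1+2\zeta)$. Since $\zeta$ is arbitrarily small, (18), (19) and (21) give the limit of $\min J/N$ and the estimate in part 1. A row of $F$ within distance $(1-\omega)/2$ of the corresponding row of $(1-\omega)Y$ has its largest entry at the correct class. This proves the statement on classification.

Finally, suppose $\mathrm{dist}_1(WW^T/\|W\|_F^2,\mathcal M_\varepsilon)\ge\varepsilon$. Claim 5(ii) provides $\Pi$ with $\vartheta\le\sqrt{1-\eta}+\zeta\le1-\eta/4$. We may then take $\omega'=\min(1,\omega/(1-\eta/4))>\omega$ in (21). So $J(W,A)$ exceeds the bound (18) by a constant multiple of $N$, and $(W,A)$ is not a near-minimizer. This proves part 2. ∎
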